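\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\mathrm{diam}(\mathcal{G})}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\pg}{p_{\mathrm{glob}}}
\newcommand{\pl}{p_{\mathrm{loc}}}
\newcommand{\pr}{p_{\mathrm{rand}}}

\title{Gradient Tracking under Maximal Dissent:\\ Linear Convergence at the Speed of Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that agents minimizing a sum of smooth functions use their current states to decide with whom to gossip. Verma, Vasconcelos, Mitra and Touri showed that the subgradient method converges if this choice contracts the variance of the estimates, and left open the extension to gradient tracking. We prove that the same contraction property makes gradient tracking converge, linearly under a Polyak--{\L}ojasiewicz condition. Nothing is assumed about the mixing of the gradient trackers. We then show that maximal dissent gives more than contraction. If a fair coin decides whether dissent is measured on the estimates or on the trackers, the iteration complexity is $O(\kappa p^{-1}\log(2/p)\log(1/\varepsilon))$, where $\kappa$ is the condition number and $p$ is the contraction rate of max-dissent averaging. On every graph, this network factor is within a logarithm of the time that any gossip rule of the same type needs for averaging alone. The bound also holds for a fully asynchronous method in which only the two gossiping agents compute. The main tool is an estimate showing that greedy gossip trajectories have half a derivative in time.
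\end{abstract}

\section{Introduction}

A network of agents that minimizes a sum of private functions must interleave local descent with averaging among neighbors \cite{NO09}. In gossip algorithms the averaging takes place over one edge at a time, and the edge is usually drawn independently of the agents' states \cite{BGPS06}. State-dependent choices have been studied for mobile agents \cite{LOF11} and as a way to speed up plain averaging \cite{UOCR10}.

Verma, Vasconcelos, Mitra and Touri \cite{VVMT22} brought the greedy choice to optimization by letting the neighbors who disagree the most average their estimates. They proved that the subgradient method converges under any doubly stochastic rule that contracts the variance of the current estimates, and obtained the rate $O(\ln t/\sqrt t)$. Two questions were left open there. Can such rules be combined with linearly convergent methods, and with gradient tracking in particular? How does the resulting speed depend on the graph?

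Gradient tracking \cite{DS16,NOS17,QL18,PN21} gossips two variables: an estimate of the solution and a tracker of the average gradient. Max-dissent rules pose two obstacles to its analysis. First, the analyses known to us, including recent ones \cite{Alg26,TCX26}, assume that the mixing matrices contract arbitrary vectors. A max-dissent matrix averages a single edge and is guaranteed to contract only the state for which it was selected. Second, the standard bound for time-varying matrices with contraction rate $p$ scales as $p^{-2}$ \cite{NOS17}. This is costly when $p$ is as small as $n^{-3}$. Koloskova, Lin and Stich \cite{KLS21} obtained a nearly linear dependence on $1/p$ for one fixed symmetric matrix, and noted that their analysis does not readily extend to time-varying graphs.

The closest linear rate for a greedy rule is due to Costantini et al.\ \cite{CLMS22}. Their method is dual coordinate descent, which needs strongly convex local functions and the gradients of their conjugates. Pu and Nedi\'c \cite{PN21} analyze asynchronous tracking with state-independent gossip. Other algorithms for time-varying networks gossip a single vector \cite{SVL20} or use error feedback \cite{KGGR21}; they are synchronous and assume strong convexity. In that function class and on state-independent networks, accelerated methods have a better dependence on the condition number than gradient tracking \cite{KGGR21,LL21,NO23}. Our subject is gradient tracking itself, with no inner loop, no momentum and no convexity of the local functions.

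\subsection{Contributions}

\begin{itemize}
\item We prove that gradient tracking converges under every rule in the class of \cite{VVMT22}, although such a rule may never look at the trackers. This answers the first question.
\item We isolate a second property of max-dissent rules, which we call dominance. For the unchanged Global and Local Max-Gossip rules it gives a network factor of at most $p^{-5/4}$. With one extra coin flip it gives $p^{-1}\log(2/p)$, which on every graph is within a logarithm of a lower bound for averaging. Contraction alone cannot yield either step-size guarantee.
\item We prove these bounds also when only the two gossiping agents compute, so that the agents' activation frequencies themselves depend on the state. If some weighting of the edges makes the graph an expander, the unchanged Local Max-Gossip rule then needs $O(n\kappa\log(1/\varepsilon))$ gradient evaluations in total, as centralized gradient descent does. The weighting need not be known.
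\end{itemize}

\subsection{Organization}

Section~\ref{sec:problem} states the problem and the algorithm, and Section~\ref{sec:rules} lists the averaging schemes. Section~\ref{sec:edges} introduces contraction and dominance. The main theorem is in Section~\ref{sec:conv}, and its consequences for graphs are in Section~\ref{sec:rate}. Section~\ref{sec:ex} gives examples and Section~\ref{sec:end} concludes. The technical lemmas are proved in the appendices.

\subsection{Notation}

A matrix $U\in\R^{n\times d}$ has rows $\mathbf u_i^T$ and mean row $\bar{\mathbf u}^T$. We put $\bar U=\one\bar{\mathbf u}^T$, $\hat U=U-\bar U$ and $V(U)=\|\hat U\|_F^2$. The Euclidean norm of a vector is $|\cdot|$. For random matrices, expectations are built into the notation:
\[
\inp UW=\E\,\mathrm{tr}(U^TW),\qquad \|U\|^2=\E\|U\|_F^2 .
\]
The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

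\section{Problem Formulation}\label{sec:problem}

There are $n\ge2$ agents on a connected graph $\Gcal=([n],\mathcal E)$. Agent $i$ has neighbors $\mathcal N_i$ and knows a function $f_i:\R^d\to\R$. The goal is to minimize $F=\frac1n\sum_if_i$.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $F^*=\inf F>-\infty$.
\end{assumption}

For linear rates we add the following condition, which holds if $F$ is $\mu$-strongly convex.

\begin{assumption}[Polyak--{\L}ojasiewicz]\label{as:pl}
For some $\mu\in(0,L]$ and all $\mathbf w$, we have $|\nabla F(\mathbf w)|^2\ge2\mu(F(\mathbf w)-F^*)$. We write $\kappa=L/\mu$.
\end{assumption}

Let $X_t$ collect the estimates and $Y_t$ the trackers, and let $G(X)$ have rows $\nabla f_i(\mathbf x_i)^T$. Starting from a deterministic $X_0$ and $Y_0=G(X_0)$, the method with step-size $\alpha>0$ is
\begin{equation}\label{eq:gt}
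\begin{aligned}
X_{t+1}&=A_t(X_t-\alpha R_tY_t),\\
Y_{t+1}&=A_tY_t+G(X_{t+1})-G(X_t).
\end{aligned}
\end{equation}
The matrix $A_t$ is doubly stochastic. It may depend on the whole history $\Fcal_t$ before step $t$ and on fresh randomness. The diagonal $0/1$ matrix $R_t$ marks the agents who compute. We consider two modes, each with a parameter $q$.

\emph{Full activation} ($q=1$). Here $R_t=I$, so every agent takes a gradient step at every time, as in \cite{VVMT22}. Then \eqref{eq:gt} is the recursion of \cite{PN21,KLS21}.

\emph{Pair activation} ($q=1/n$). An agent $i$ wakes up, uniformly and independently of $\Fcal_t$, and selects a neighbor $j$ by some rule. The matrix $A_t$ averages rows $i$ and $j$, and $R_t$ marks these two rows. Thus both agents move to
\[
\mathbf x^+=\tfrac12(\mathbf x_i+\mathbf x_j)-\tfrac\alpha2(\mathbf y_i+\mathbf y_j),
\]
and each evaluates one new gradient. All other agents keep their variables, and no common clock is used.

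In both modes $\bar Y_t=\overline{G(X_t)}$. Each iterate is a bounded random variable, so all expectations below are finite.

\section{State-dependent average-consensus}\label{sec:rules}

All the schemes below average the endpoints of an edge or of a matching. Their matrices are therefore orthogonal projections. The first four are those considered in \cite{VVMT22}.

\subsection{Randomized Gossip}
A uniformly random agent $i$ averages with a neighbor $j$ drawn with fixed probability $P_{ij}$ \cite{BGPS06}. We write $\pr(P)=1-\lambda_2(\E A_t)$, where $\lambda_2$ is the second largest eigenvalue.

\subsection{Global Max-Gossip}
An edge $\{i,j\}$ that maximizes $|\mathbf x_i-\mathbf x_j|$ over $\mathcal E$ is averaged. Ties are broken arbitrarily.

\subsection{Local Max-Gossip}
A uniformly random agent $i$ averages with a neighbor $j$ that maximizes $|\mathbf x_i-\mathbf x_j|$ over $\mathcal N_i$ \cite{UOCR10}.

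\subsection{Load-Balancing}
Every agent proposes to its most distant neighbors, and mutual proposals are averaged. Ties are resolved at random as in \cite{VVMT22}.

\subsection{Two-sided Max-Gossip}
The \emph{two-sided} version of Global or Local Max-Gossip flips an independent fair coin at each step. On heads the edge is selected as above. On tails it is selected using $|\mathbf y_i-\mathbf y_j|$. Either way, both variables are averaged over that edge. The selection still polls one vector in $\R^d$ per agent concerned, and it has no parameter.

\section{On the selection of Max-edges}\label{sec:edges}

For a bounded random matrix $U$, define the \emph{dissipation} of step $t$ by
\[
D_t(U)=\|U\|^2-\|A_tU\|^2=\E\big[V(U)-V(A_tU)\big].
\]
Since $A_t$ is doubly stochastic, $D_t$ is a nonnegative quadratic form and $D_t(U)=D_t(\hat U)$. We write $D_t(U,W)$ for the associated bilinear form.

\begin{definition}[Contraction]
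A rule is \emph{contracting with rate} $p>0$ if $D_t(X_t)\ge p\|\hat X_t\|^2$ for all $t$.
\end{definition}

This follows by taking expectations in the contraction property of \cite{VVMT22}, whose factor is $\lambda=1-p$. For instance, it is shown there that Load-Balancing is contracting with rate $1/((n-1)^3\diam^2)$.

\begin{definition}[Dominance]
A rule is \emph{dominant for} $X$ if $D_s(X_t)\le2D_t(X_t)$ for all $s\ge t$. Dominance for $Y$ is defined in the same way.
\end{definition}

In words, no later choice of edge would have done much better on the present state than the present choice does. To verify both properties, put
\[
\Delta_{\mathrm{glob}}(U)=\frac12\max_{\{i,j\}\in\mathcal E}|\mathbf u_i-\mathbf u_j|^2,\qquad
\Delta_{\mathrm{loc}}(U)=\frac1{2n}\sum_{i=1}^n\max_{j\in\mathcal N_i}|\mathbf u_i-\mathbf u_j|^2 .
\]
Let $\pg$ and $\pl$ be the minima of $\Delta_{\mathrm{glob}}(U)$ and $\Delta_{\mathrm{loc}}(U)$ over $U\in\R^{n\times d}$ with $V(U)=1$. For $d=1$ they are rescalings of the inverse spread constant \cite{ABS98} and of the Poincar\'e constant $\lambda_\infty$ \cite{BHT00}, respectively.

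\begin{proposition}\label{prop:rules}
The following statements hold.
\begin{enumerate}
\item Global and Local Max-Gossip are contracting with rates $\pg$ and $\pl$, and are dominant for $X$. Their two-sided versions are contracting with half these rates, and are dominant for $X$ and $Y$. Randomized Gossip is contracting with rate $\pr(P)$, and is dominant for $X$ and $Y$.
\item For every $P$, we have $\pr(P)\le\pl\le\pg\le3/n$. Moreover,
\[
\pg\ge\frac1{n\,\diam^2},\qquad \pl\ge\frac1{n^2\,\diam}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:rules}. Dominance will be used through the next inequality. For projections it is the step behind the noncommutative union bound \cite{Sen12}.

\begin{lemma}\label{lem:anchor}
If $A_s$ is symmetric and positive semidefinite, then for all bounded random $U,W$,
\[
\|A_sU-W\|^2\le\|U-W\|^2+D_s(W).
\]
\end{lemma}

\begin{proof}
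Diagonalize $A_s$ on each sample path. For an eigenvalue $a\in[0,1]$, convexity of the square gives $(au-w)^2\le a(u-w)^2+(1-a)w^2\le(u-w)^2+(1-a^2)w^2$.
\end{proof}

Under pure averaging with a dominant rule, Lemma~\ref{lem:anchor} gives $\|X_{t+k}-X_t\|^2\le2kD_t(X_t)$. The displacement over $k$ steps thus grows like $\sqrt k$ rather than $k$, even if the rule is deterministic.

\section{Convergence of state-dependent Gradient Tracking}\label{sec:conv}

A rule that is contracting with one rate is contracting with every smaller rate, so we may assume $p\le q$. Set
\[
\theta=p/q\in(0,1],\qquad \eta=\alpha/\theta .
\]
Under pair activation, $\theta=np$ is the contraction rate per $n$ wake-ups. We measure the error by
\[
\Psi_t=\E\Big[F(\bar{\mathbf x}_t)-F^*+\frac1n\big(\eta^{-1}V(X_t)+\eta V(Y_t)\big)\Big].
\]

\begin{theorem}[Convergence of state-dependent gradient tracking]\label{thm:main}
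Let Assumption~\ref{as:smooth} hold, and let the rule in \eqref{eq:gt} be contracting with rate $p\le q$. Let $h(\theta)$ be given by any applicable row of the following table. In rows (ii)--(iv), the matrices $A_t$ are assumed symmetric and positive semidefinite.
\[
\begin{array}{llll}
&\text{activation}&\text{dominance}&h(\theta)\\\hline
\text{(i)}&\text{full}&\text{none}&\theta^2\\
\text{(ii)}&\text{full}&\text{none}&\theta^{3/2}\\
\text{(iii)}&\text{full or pair}&\text{for }X&\theta^{5/4}\\
\text{(iv)}&\text{full or pair}&\text{for }X\text{ and }Y&\theta/\log_2(2/\theta)
\end{array}
\]
There are absolute constants $c,C>0$ such that, if $\alpha L\le c\,h(\theta)$, then
\begin{equation}\label{eq:sum}
\sum_{t=0}^\infty\E\Big[q\alpha|\nabla F(\bar{\mathbf x}_t)|^2+\frac pn\big(\eta^{-1}V(X_t)+\eta V(Y_t)\big)\Big]\le C\Psi_0 .
\end{equation}
If Assumption~\ref{as:pl} also holds, then
\begin{equation}\label{eq:lin}
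\Psi_t\le Ce^{-cq\alpha\mu t}\,\Psi_0\qquad\text{for all }t\ge0,
\end{equation}
and almost surely all estimates converge to a common minimizer of $F$.
\end{theorem}

Row (i) covers the whole class of \cite{VVMT22}, row (ii) covers Load-Balancing, row (iii) covers Global and Local Max-Gossip, and row (iv) covers their two-sided versions.

The rest of this section proves the theorem from three lemmas. Rescale the variables by
\[
Z_t=\eta Y_t,\qquad \Gamma_t=\eta G(X_t),\qquad H_t=\theta A_tR_tZ_t,\qquad \gamma=\eta L .
\]
Then \eqref{eq:gt} becomes
\begin{equation}\label{eq:scaled}
X_{t+1}=A_tX_t-H_t,\qquad Z_{t+1}=A_tZ_t+\Gamma_{t+1}-\Gamma_t,\qquad \bar Z_t=\bar\Gamma_t .
\end{equation}
Put $\Lambda=\theta/h(\theta)\ge1$, so that the step-size condition reads $\gamma\Lambda\le c$. Fix a horizon $T\ge1$, let $r_t^2=\theta\|R_tZ_t\|^2$, and for $U\in\{X,Z\}$ define
\[
e_U^2=\max_{0\le t\le T}\|\hat U_t\|^2+\sum_{t=0}^{T-1}D_t(U_t),\qquad
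r^2=\sum_{t=0}^{T-1}r_t^2,\qquad N=e_X+e_Z+r .
\]
We will bound $N$, uniformly in $T$, by a multiple of $J$, where
\[
J^2=n\eta\Psi_0=n\eta\phi_0+\|\hat X_0\|^2+\|\hat Z_0\|^2,\qquad \phi_t=\E F(\bar{\mathbf x}_t)-F^* .
\]
The first lemma deals with the state-dependent choice of the computing agents.

\begin{lemma}\label{lem:act}
For every bounded $\Fcal_t$-measurable $U$,
\begin{gather}
q\|U\|^2\le\|R_tU\|^2\le3q\|U\|^2+4D_t(U),\label{eq:R}\\
\max\{|\inp U{H_t}|,\ |\inp{A_tU}{H_t}|\}\le2r_t\big(p\|U\|^2+D_t(U)\big)^{1/2}.\label{eq:H}
\end{gather}
Moreover, $\|H_t\|\le r_t$, $\|\bar H_t\|^2\le2pr_t^2$, and
\begin{equation}\label{eq:mass}
p\sum_{t=0}^{T-1}\|\hat X_t\|^2\le e_X^2,\qquad p\sum_{t=0}^{T-1}\|Z_t\|^2\le r^2 .
\end{equation}
\end{lemma}

The second lemma contains the energy estimates. They involve the sums
\[
S(U)=\sum_{t=0}^{T-1}\inp{\hat U_{t+1}}{\Gamma_{t+1}-\Gamma_t},\qquad U\in\{X,Z\}.
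\]

\begin{lemma}\label{lem:energy}
For every contracting rule,
\begin{align}
\|\hat Z_T\|^2+\sum_{t=0}^{T-1}D_t(Z_t)&\le J^2+2S(Z),\label{eq:E1}\\
e_X^2&\lesssim J^2+r^2,\label{eq:E2}\\
r^2+n\eta\phi_T&\le J^2+3Ne_Z+S(X)+\gamma N^2.\label{eq:E3}
\end{align}
\end{lemma}

Inequality \eqref{eq:E3} replaces the missing contraction of the trackers. A tracker disagreement that is never dissipated would push the estimates apart at constant speed, and the contraction of the estimates forbids this. The proof adapts the idea of the inequality $\|\mathcal Du\|^2\le2\|u\|\|\mathcal D^2u\|$ for dissipative operators \cite{Kato71}.

The third lemma is the only place where the four rows of the table differ.

\begin{lemma}\label{lem:area}
In each row of Theorem~\ref{thm:main}, if $\gamma\Lambda\le1$, then $|S(X)|+|S(Z)|\lesssim\gamma\Lambda N^2$.
\end{lemma}

The sums $S(U)$ are discrete Stieltjes integrals, and we estimate them scale by scale, following Young \cite{Young36}. Dominance gives each factor half a derivative in time, like the solution of a parabolic equation with rough coefficients \cite{Lions61}. Two halves form the borderline case of Young's argument, which explains the logarithm in row (iv). The three lemmas are proved in Appendices~\ref{app:act}--\ref{app:area}.

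\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $N\lesssim J$. Suppose $N>0$ and let $\sigma=(J^2/N^2+\gamma\Lambda)^{1/2}$. Assume for the moment that $\sigma\le1$. Since $N$ is nondecreasing in $T$, we may apply \eqref{eq:E1} and Lemma~\ref{lem:area} at every horizon up to $T$. This gives $e_Z\lesssim\sigma N$. Then \eqref{eq:E3} gives $r^2\lesssim\sigma N^2$, and \eqref{eq:E2} gives $e_X^2\lesssim\sigma N^2$. Hence $N^2\lesssim\sigma N^2$. So, whether or not $\sigma\le1$, we have $\sigma\ge c_1$ for an absolute constant $c_1\in(0,1]$. If $\gamma\Lambda\le c_1^2/2$, it follows that
\begin{equation}\label{eq:NJ}
N^2\le2J^2/c_1^2\qquad\text{for every }T.
\end{equation}

By smoothness, $\|\bar Z_t-\eta\one\nabla F(\bar{\mathbf x}_t)^T\|\le\gamma\|\hat X_t\|$. Thus
\[
n\eta^2\,\E|\nabla F(\bar{\mathbf x}_t)|^2\le2\|\bar Z_t\|^2+2\|\hat X_t\|^2 .
\]
Together with \eqref{eq:mass} and \eqref{eq:NJ}, this yields
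\[
p\sum_{t\ge0}\big(n\eta^2\,\E|\nabla F(\bar{\mathbf x}_t)|^2+\|\hat X_t\|^2+\|\hat Z_t\|^2\big)\lesssim n\eta\Psi_0 .
\]
Dividing by $n\eta$ and using $p\eta=q\alpha$ proves \eqref{eq:sum}. Also, \eqref{eq:E3}, Lemma~\ref{lem:area} and \eqref{eq:NJ} give $\Psi_T\lesssim\Psi_0$.

About the initial state, the proofs use only that it is bounded and $\Fcal_0$-measurable and that $\bar Z_0=\bar\Gamma_0$. We may therefore restart at any time $s$. This gives $\Psi_t\lesssim\Psi_s$ for $t\ge s$. Under Assumption~\ref{as:pl} we have $q\alpha\mu\le p$, so \eqref{eq:sum} also gives $q\alpha\mu\sum_{t\ge s}\Psi_t\lesssim\Psi_s$. Consequently,
\[
k\Psi_{s+k}\lesssim\sum_{t=s}^{s+k-1}\Psi_t\lesssim\frac{\Psi_s}{q\alpha\mu}.
\]
Thus $\Psi$ is halved every $\lceil C/(q\alpha\mu)\rceil$ steps and grows by at most a constant factor in between. This proves \eqref{eq:lin}.

Finally, \eqref{eq:NJ} restarted at $t$ gives $\|\bar X_{t+1}-\bar X_t\|^2\le r_t^2\lesssim n\eta\Psi_t$. By \eqref{eq:lin}, the sum $\sum_t|\bar{\mathbf x}_{t+1}-\bar{\mathbf x}_t|$ has finite mean, so $\bar{\mathbf x}_t$ converges almost surely. Since $\sum_t\Psi_t<\infty$, we also have $F(\bar{\mathbf x}_t)\to F^*$ and $V(X_t)\to0$ almost surely.
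\end{proof}

\section{Convergence Rate}\label{sec:rate}

Proposition~\ref{prop:rules} and Theorem~\ref{thm:main} give the following complexities.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{as:smooth} and~\ref{as:pl} hold, let $0<\varepsilon\le1/2$, and take $\alpha=c\,h(\theta)/L$. Then $\Psi_t\le\varepsilon\Psi_0$ for all $t\ge C\kappa\tau\log(1/\varepsilon)$, where the network factor $\tau$ is as follows.
\[
\begin{array}{llll}
\text{rule}&\text{activation}&\theta&\tau\\\hline
\text{two-sided Local Max-Gossip}&\text{pair}&n\pl/3&n\theta^{-1}\log(2/\theta)\\
\text{Local Max-Gossip}&\text{pair}&n\pl/3&n\theta^{-5/4}\\
\text{Randomized Gossip}&\text{pair}&n\pr(P)/3&n\theta^{-1}\log(2/\theta)\\
\text{two-sided Global Max-Gossip}&\text{full}&\pg/2&\theta^{-1}\log(2/\theta)\\
\text{Global Max-Gossip}&\text{full}&\pg/2&\theta^{-5/4}\\
\text{Load-Balancing}&\text{full}&n^{-3}\diam^{-2}&\theta^{-3/2}
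\end{array}
\]
In particular, the two-sided rules have $\tau\lesssim\pl^{-1}\log n\le n^2\diam\log n$ in the local case and $\tau\lesssim\pg^{-1}\log n\le n\,\diam^2\log n$ in the global case.
\end{corollary}

The factors $1/\pg$ and $1/\pl$ are already needed for averaging.

\begin{proposition}\label{prop:lower}
Let $f_i\equiv0$ for all $i$, so that both assumptions hold. On every connected graph there is an $X_0$ with $\Psi_0>0$ such that, for every step-size and every rule that averages one edge per step,
\[
\Psi_t\ge\Psi_0/4\qquad\text{for all }t\le1/(4\pg).
\]
The same holds with $\pl$ in place of $\pg$ for all rules in which a uniformly random agent selects a neighbor.
\end{proposition}

\begin{proof}
Here $Y_t=0$ and $X_{t+1}=A_tX_t$. Let $X_0$ attain $\pg$. Every single edge dissipates at most $\Delta_{\mathrm{glob}}(X_0)$, so $D_s(X_0)\le\pg V(X_0)$. Lemma~\ref{lem:anchor} gives $\|X_t-X_0\|^2\le t\pg V(X_0)\le V(X_0)/4$, and hence $\|\hat X_t\|\ge\|\hat X_0\|/2$. In the local case, let $X_0$ attain $\pl$ and use $D_s(X_0)\le\Delta_{\mathrm{loc}}(X_0)$.
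\end{proof}

\subsection{Discussion}

For fixed $\kappa$ and fixed $\varepsilon<1/4$, Corollary~\ref{cor:rates} and Proposition~\ref{prop:lower} determine the worst-case number of steps of \eqref{eq:gt} on every graph, up to a factor $O(\log n)$. They also show that the two-sided rules are optimal among selection rules of their type up to this factor. Since $\pl\ge\pr(P)$ for every $P$, the local rule obtains the guarantee of the best tuned Randomized Gossip without solving the semidefinite program of \cite{BGPS06}.

Row (iv) of Theorem~\ref{thm:main} applies to any i.i.d.\ sequence of symmetric positive semidefinite matrices, because then $D_s(U_t)=D_t(U_t)$. It therefore also extends the noiseless bound of \cite{KLS21} from one fixed matrix to random gossip.

The step-size requires a lower bound on $p$, such as those in Proposition~\ref{prop:rules}. Our counts are of iterations. As in \cite{VVMT22}, an iteration of the local rule polls all neighbors of the waking agent, and the global rule needs an oracle.

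\section{Examples}\label{sec:ex}

\subsection{Two cliques}

Join two cliques of size $n/2$ by a perfect matching. Let $P$ choose the matching edge with probability $1/2$, and otherwise a uniform neighbor within the clique. Then $\pr(P)\gtrsim1/n$, so $n\pl\gtrsim1$. With pair activation, the unchanged Local Max-Gossip rule therefore allows a step-size of order $1/L$ and needs $O(n\kappa\log(1/\varepsilon))$ gradient evaluations in total. The same holds on every graph that admits some $P$ with $\pr(P)\gtrsim1/n$.

In contrast, suppose that neighbors are chosen uniformly. Take $d=1$, $f_i\equiv0$, and $X_0=\pm1$ on the two cliques. Then $D_s(X_0)=4/n$ and $V(X_0)=n$. The proof of Proposition~\ref{prop:lower} gives $\Psi_t\ge\Psi_0/4$ for $t\le n^2/16$.

\subsection{The step-size in row (iv) is optimal up to the logarithm}

In this example and the next we prescribe a $Y_0$ with $\bar Y_0=\overline{G(X_0)}$. It becomes the standard initialization after adding to the $f_i$ linear terms that sum to zero. This changes neither $F$ nor the recursion \eqref{eq:gt}.

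Let $n=2$, $d=1$ and $p\le3/4$, with full activation. Let $A_t=A$ be symmetric with eigenvalues $1$ and $\sqrt{1-p}$. This rule is contracting with rate $p$ and dominant for $X$ and $Y$. Let the $f_i$ be quadratic with curvatures given by $\Sigma=\mathrm{diag}(L,-L/2)$, so that $F$ is strongly convex. For $\lambda>1$ consider the symmetric matrix
\[
M(\lambda)=\frac{A^{-1}(\lambda I-A)^2}{\lambda-1}+\alpha\Sigma .
\]
At $\lambda=1+p$ the first term has norm at most $8p$. So if $\alpha L>16p$, then $M(1+p)$ has a negative eigenvalue. For large $\lambda$ the matrix $M(\lambda)$ is positive definite. Hence $M(\lambda)X_0=0$ for some $\lambda>1$ and $X_0\ne0$.

Put $Y_0=-\alpha^{-1}A^{-1}(\lambda I-A)X_0$. Then $(\lambda I-A)Y_0=(\lambda-1)\Sigma X_0$, which implies $\one^TY_0=\one^T\Sigma X_0$. The sequence $\lambda^t(X_0,Y_0)$ solves \eqref{eq:gt} and diverges.

\subsection{Dominance cannot be dropped}

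The framework of \cite{VVMT22} allows a different connected graph at each time. We show that Load-Balancing on a changing ring diverges whenever $\alpha L\ge8p^{3/2}$. So rows (iii) and (iv) do not follow from contraction, even for a rule that always averages the max-edge.

Let $m\ge8$, label $2m$ agents by $(1,j)$ and $(2,j)$ with $j\in\mathbb Z_m$, and use full activation. Let the matching $M_t$ join $(1,j)$ to $(2,j+t)$. The graph at time $t$ is the cycle $M_{t-1}\cup M_t$. Identify $\R^2$ with $\mathbb C$, and take $f_{(1,j)}(w)=L|w|^2/2$ and $f_{(2,j)}=0$. Put $\zeta=e^{2\pi\mathrm i/m}$ and $b=(1+\zeta)/2$.

Suppose that $X_t$ equals $\xi_t\zeta^j$ at $(1,j)$ and at $(2,j+t-1)$, with $\xi_t\neq0$. The edges of $M_{t-1}$ have zero dissent and those of $M_t$ do not, so Load-Balancing averages exactly $M_t$. It contracts with rate $p=1-|b|^2=\sin^2(\pi/m)$. Suppose also that $A_tY_t$ equals $s_t\zeta^j$ at $(1,j)$ and at $(2,j+t)$. Both forms are preserved by \eqref{eq:gt}, with
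\[
\xi_{t+1}=b\xi_t-\alpha s_t,\qquad s_{t+1}=bs_t+\tfrac L2(\xi_{t+1}-\xi_t).
\]
Let $g=\alpha L/2$. This system has a solution with $\xi_t=(1-w)^t$ whenever
\[
w^2-\big(2(1-b)+g\big)w+(1-b)^2=0 .
\]
Write $1-b=p-\mathrm iv$ with $v=\sqrt{p(1-p)}$. If the roots $w_1,w_2$ have sum $B_1+\mathrm iB_2$ and product $C_1+\mathrm iC_2$, direct expansion gives
\[
\operatorname{Re}w_1\operatorname{Re}w_2\,|w_1+\overline{w_2}|^2=B_1^2C_1+B_1B_2C_2-C_2^2=p^2(2p+g)^2-v^2g^2 .
\]
For $m\ge8$ we have $v-p>\sqrt p/2$, so the right side is negative when $g\ge4p^{3/2}$. One root then has negative real part. For this root $|1-w|>1$, and the estimates diverge.

\section{Conclusions}\label{sec:end}

Contraction of the estimates alone is enough for gradient tracking to converge linearly. Maximal dissent also makes the trajectories regular in time. When it is applied to both variables, gradient tracking depends on the network as averaging does, up to a logarithm, even if only two agents compute at each step.

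We have not determined whether the logarithm in row (iv) is necessary, or whether the exponent $5/4$ can be improved for the rules that look only at the estimates. Our results assume exact gradients. With noisy gradients, a rule that inspects the trackers becomes correlated with the noise, and this case remains open.

\appendix

\section{Proof of Proposition~\ref{prop:rules}}\label{app:rules}

Let $U$ be bounded and $\Fcal_s$-measurable. Averaging $\{i,j\}$ lowers $V(U)$ by $|\mathbf u_i-\mathbf u_j|^2/2$. Hence every single-edge rule satisfies $D_s(U)\le\E\Delta_{\mathrm{glob}}(U)$. If the waking agent is uniform and independent of $\Fcal_s$, then $D_s(U)\le\E\Delta_{\mathrm{loc}}(U)$. These bounds apply to $U=X_t$ and $U=Y_t$ for all $t\le s$.

For $s=t$, Global and Local Max-Gossip attain their respective bounds at $U=X_t$. The two-sided versions attain at least half of the bound at each of $X_t$ and $Y_t$. This proves contraction and dominance for these rules. For Randomized Gossip, $D_s(U)=\inp U{(I-\E A_0)U}$ does not depend on $s$ and is at least $\pr(P)\|\hat U\|^2$. This proves the first statement.

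Taking $U$ deterministic in these bounds gives $\pr(P)\le\pl$, and $\Delta_{\mathrm{loc}}\le\Delta_{\mathrm{glob}}$ gives $\pl\le\pg$. If $\lfloor n/2\rfloor$ rows of $U$ equal one unit vector and the others vanish, then $\Delta_{\mathrm{glob}}(U)=1/2$ and $V(U)\ge2n/9$. So $\pg\le3/n$.

Finally, let $\delta=\max_{i,j}|\mathbf u_i-\mathbf u_j|$. Then $V(U)=\frac1n\sum_{i<j}|\mathbf u_i-\mathbf u_j|^2\le n\delta^2/2$. Take a shortest path between a pair attaining $\delta$. As in \cite{VVMT22}, one of its edges has dissent at least $\delta/\diam$, which gives the bound on $\pg$. By Cauchy--Schwarz, the squared dissents along the path sum to at least $\delta^2/\diam$. Charging each edge to its first endpoint gives $\Delta_{\mathrm{loc}}(U)\ge\delta^2/(2n\,\diam)$, and the bound on $\pl$ follows. \qed

\section{Proof of Lemma~\ref{lem:act}}\label{app:act}

Under full activation \eqref{eq:R} is trivial. Under pair activation, let $i$ be the waking agent and $j$ its partner. Then
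\[
|\mathbf u_i|^2\le\|R_tU\|_F^2\le3|\mathbf u_i|^2+2|\mathbf u_i-\mathbf u_j|^2 .
\]
Since $i$ is uniform and independent of $U$, taking expectations gives \eqref{eq:R}.

In both modes $A_t$ commutes with $R_t$ and has operator norm one. So both inner products in \eqref{eq:H} are at most $\theta\|R_tU\|\|R_tZ_t\|=r_t\sqrt\theta\,\|R_tU\|$ in absolute value. Now \eqref{eq:H} follows from \eqref{eq:R}, $\theta q=p$ and $\theta\le1$.

Similarly, $\|H_t\|^2\le\theta r_t^2\le r_t^2$. The matrix $H_t$ has at most $2qn$ nonzero rows, so $\|\bar H_t\|^2\le2q\|H_t\|^2\le2pr_t^2$. The first inequality in \eqref{eq:mass} follows from contraction, and the second from the lower bound in \eqref{eq:R}. \qed

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

Write $\Delta\Gamma_t=\Gamma_{t+1}-\Gamma_t$. Centering \eqref{eq:scaled} gives
\[
\hat X_{t+1}=A_t\hat X_t-\hat H_t,\qquad \hat Z_{t+1}=A_t\hat Z_t+\widehat{\Delta\Gamma}_t .
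\]
In an inner product with a centered matrix, the other factor need not be centered.

\emph{Proof of \eqref{eq:E1}.} We have
\[
\|\hat Z_t\|^2-D_t(Z_t)=\|\hat Z_{t+1}-\widehat{\Delta\Gamma}_t\|^2\ge\|\hat Z_{t+1}\|^2-2\inp{\hat Z_{t+1}}{\Delta\Gamma_t}.
\]
Sum this over $t<T$.

\emph{Proof of \eqref{eq:E2}.} By \eqref{eq:H} and contraction,
\[
\|\hat X_{t+1}\|^2\le\|\hat X_t\|^2-D_t(X_t)+4r_t\sqrt{2D_t(X_t)}+r_t^2\le\|\hat X_t\|^2-\tfrac12D_t(X_t)+17r_t^2 .
\]
Sum this up to each time not exceeding $T$.

\emph{Proof of \eqref{eq:E3}.} We follow the inner product of the two disagreements:
\[
\inp{\hat X_{t+1}}{\hat Z_{t+1}}=\inp{\hat X_t}{\hat Z_t}-D_t(X_t,Z_t)-\inp{H_t}{A_tZ_t-\bar Z_t}+\inp{\hat X_{t+1}}{\Delta\Gamma_t}.
\]
Since $A_t$ commutes with $R_t$ and fixes the inactive rows,
\[
\inp{H_t}{A_tZ_t}=\theta\|A_tR_tZ_t\|^2=r_t^2-\theta D_t(Z_t).
\]
Solve the first identity for $r_t^2$ and sum over $t<T$. The two boundary terms contribute at most $2e_Xe_Z$. Cauchy--Schwarz gives $\sum_t|D_t(X_t,Z_t)|\le e_Xe_Z$, and $\theta\sum_tD_t(Z_t)\le e_Z^2$. Therefore
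\begin{equation}\label{eq:cross}
r^2\le3Ne_Z+S(X)+\sum_{t=0}^{T-1}\inp{H_t}{\bar Z_t}.
\end{equation}

Write $\bar Z_t=\eta\one\nabla F(\bar{\mathbf x}_t)^T+W_t$. The matrix $W_t$ is $\Fcal_t$-measurable, has equal rows, and satisfies $\|W_t\|\le\gamma\|\hat X_t\|$. So \eqref{eq:H} gives $\inp{H_t}{W_t}\le2\gamma\sqrt p\,\|\hat X_t\|r_t$. Since $\bar X_{t+1}=\bar X_t-\bar H_t$, the smoothness of $F$ gives
\[
\inp{H_t}{\one\nabla F(\bar{\mathbf x}_t)^T}\le n(\phi_t-\phi_{t+1})+\tfrac L2\|\bar H_t\|^2 .
\]
By \eqref{eq:mass} and $\|\bar H_t\|\le r_t$, the sum in \eqref{eq:cross} is at most
\[
n\eta(\phi_0-\phi_T)+2\gamma e_Xr+\tfrac\gamma2r^2\le J^2-n\eta\phi_T+\gamma N^2 .
\]
This proves \eqref{eq:E3}. \qed

\section{Proof of Lemma~\ref{lem:area}}\label{app:area}

In this appendix we replace the sequences by extensions of their restrictions to $[0,T]$. For $t>T$, freeze them at their values at time $T$. For $t<0$, set $X_t=\bar X_0$ and $Z_t=\bar Z_0$, so that $\hat X_t=\hat Z_t=0$. Keep $\Gamma_t=\eta G(X_t)$ for all $t\in\mathbb Z$. Then each row of $\Gamma_s-\Gamma_t$ has norm at most $\gamma\le1$ times that of the same row of $X_s-X_t$.

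For a sequence $W$, an integer $k\ge1$ and $U\in\{X,Z\}$, define
\[
\omega_W(k)^2=\sum_{t\in\mathbb Z}\|W_{t+k}-W_t\|^2,\qquad
S_k(U)=\frac1k\sum_{t\in\mathbb Z}\inp{\hat U_{t+k}}{\Gamma_{t+k}-\Gamma_t}.
\]
These sums have finitely many nonzero terms, and $\omega_\Gamma(k)\le\gamma\omega_X(k)$. Since
\[
|S_1(U)-S(U)|=|\inp{\hat U_0}{\Gamma_0-\Gamma_{-1}}|\le\gamma N^2,
\]
it suffices to bound $S_1(U)$. Let $K$ be the power of two in $[1/p,2/p)$.

\subsection*{Step 1: bounds valid for every rule, and row (i)}

By \eqref{eq:mass}, $\sum_{t=0}^{T+K}\|\hat U_t\|^2\le N^2/p+(K+1)N^2\le4N^2/p$. By Lemma~\ref{lem:act}, for $k\le K$,
\begin{equation}\label{eq:mean}
\omega_{\bar X}(k)\le k\,\omega_{\bar X}(1)\le k\sqrt{2p}\,r\le2\sqrt k\,N .
\end{equation}
These two bounds imply
\begin{equation}\label{eq:crude}
\omega_X(k)+\omega_{\hat U}(k)\lesssim p^{-1/2}N\qquad(k\le K).
\end{equation}
Cauchy--Schwarz now gives $|S_k(U)|\lesssim\gamma N^2/(pk)$ for $k\le K$. With $k=1$ this proves row (i), where $p=\theta$. With $k=K$ it gives
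\begin{equation}\label{eq:top}
|S_K(U)|\lesssim\gamma N^2 .
\end{equation}

\subsection*{Step 2: comparison of scales, and row (ii)}

Splitting $\Gamma_{t+2k}-\Gamma_t$ at time $t+k$ gives
\[
2k\big(S_{2k}(U)-S_k(U)\big)=\sum_t\inp{\hat U_{t+2k}-\hat U_{t+k}}{\Gamma_{t+k}-\Gamma_t}.
\]
Hence
\begin{equation}\label{eq:double}
|S_{2k}(U)-S_k(U)|\le\frac\gamma{2k}\,\omega_{\hat U}(k)\,\omega_X(k).
\end{equation}
Next, telescoping gives
\[
\inp{\hat U_{t+k}}{\Gamma_{t+k}-\Gamma_t}=\sum_{s=t}^{t+k-1}\Big(\inp{\hat U_{s+1}}{\Delta\Gamma_s}+\inp{\hat U_{s+1}-\hat U_s}{\Gamma_s-\Gamma_t}\Big).
\]
The second term vanishes unless $0\le s<T$. Summing over $t$, we obtain
\begin{equation}\label{eq:parts}
S_k(U)-S_1(U)=\frac1k\sum_{j=1}^{k-1}\sum_{s=0}^{T-1}\inp{U_{s+1}-U_s}{\hat\Gamma_s-\hat\Gamma_{s-j}}.
\end{equation}

From now on the $A_s$ are symmetric and positive semidefinite. Then $(I-A_s)^2\preceq I-A_s^2$, so $\|A_sU_s-U_s\|^2\le D_s(U_s)$. Applying this in \eqref{eq:scaled}, first to $X$ and then to $Z$, gives
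\begin{equation}\label{eq:qv}
\Big(\sum_{s=0}^{T-1}\|X_{s+1}-X_s\|^2\Big)^{1/2}\le N,\qquad
\Big(\sum_{s=0}^{T-1}\|Z_{s+1}-Z_s\|^2\Big)^{1/2}\le2N .
\end{equation}
By \eqref{eq:parts}, \eqref{eq:qv} and \eqref{eq:crude}, $|S_K(U)-S_1(U)|\lesssim\gamma p^{-1/2}N^2$. With \eqref{eq:top}, this proves row (ii).

\subsection*{Step 3: half a derivative for the estimates}

From now on the rule is dominant for $X$. We claim that
\begin{equation}\label{eq:half}
\omega_X(k)\lesssim\sqrt k\,N\qquad(1\le k\le K).
\end{equation}
For $0\le t\le s<T$, Lemma~\ref{lem:anchor} gives
\[
\|\hat X_{s+1}-\hat X_t\|^2\le\|\hat X_s-\hat X_t\|^2+D_s(X_t)-2\inp{A_s\hat X_s-\hat X_t}{H_s}+r_s^2 .
\]
Contraction and dominance give $p\|\hat X_t\|^2+D_s(X_t)\le3D_t(X_t)$. Applying \eqref{eq:H} to $\hat X_s$ and to $\hat X_t$, we obtain
\[
\|\hat X_{s+1}-\hat X_t\|^2-\|\hat X_s-\hat X_t\|^2\le C\big(D_t(X_t)+D_s(X_s)+r_s^2\big).
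\]
Sum over $t\le s<\min\{t+k,T\}$ and then over $0\le t<T$. Each value of $s$ or $t$ occurs at most $k$ times, so the total is $\lesssim kN^2$. There are at most $k$ nonzero terms of $\omega_{\hat X}(k)^2$ with $t<0$, and each is at most $N^2$. Together with \eqref{eq:mean}, this proves \eqref{eq:half}.

\subsection*{Step 4: short scales, and row (iii)}

The increment $U_{s+1}-U_s$ vanishes on the inactive rows. We may therefore multiply the second factor in \eqref{eq:parts} by $R_s$. Split that factor as $(\Gamma_s-\Gamma_{s-j})-(\bar\Gamma_s-\bar\Gamma_{s-j})$. The row-wise Lipschitz bound and \eqref{eq:R} give
\begin{align*}
\|R_s(\hat\Gamma_s-\hat\Gamma_{s-j})\|^2
&\le2\gamma^2\|R_s(X_s-X_{s-j})\|^2+6q\gamma^2\|X_s-X_{s-j}\|^2\\
&\lesssim\gamma^2\big(q\|X_s-X_{s-j}\|^2+D_s(X_s)+D_s(X_{s-j})\big).
\end{align*}
The term $D_s(X_{s-j})$ is zero if $s<j$, and is at most $2D_{s-j}(X_{s-j})$ otherwise. By \eqref{eq:half}, the sum of the right side over $s$ is $\lesssim\gamma^2(qj+1)N^2$. Now \eqref{eq:parts}, \eqref{eq:qv} and Cauchy--Schwarz yield
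\begin{equation}\label{eq:short}
|S_k(U)-S_1(U)|\lesssim\gamma\sqrt{qk}\,N^2\qquad(1/q\le k\le K).
\end{equation}

Let $k$ be the smallest power of two with $k\ge(pq)^{-1/2}$. Then $1/q\le k\le K$. Use \eqref{eq:short} up to scale $k$, and use \eqref{eq:double}, \eqref{eq:crude} and \eqref{eq:half} from $k$ to $K$. With \eqref{eq:top}, this gives
\[
|S_1(U)|\lesssim\gamma N^2\Big(\sqrt{qk}+\sum_{\ell\ge0}(p2^\ell k)^{-1/2}+1\Big)\lesssim\gamma\,\theta^{-1/4}N^2 .
\]
This proves row (iii).

\subsection*{Step 5: half a derivative for the trackers, and row (iv)}

Suppose that the rule is also dominant for $Y$, and hence for $Z$. Here $\Lambda=\log_2(2/\theta)$. Let $\mathcal K$ be the set of powers of two in $[1/q,K]$. It has at most $\Lambda+1$ elements, and its smallest element is less than $2/q$. Define
\[
Q=\max_{k\in\mathcal K}\ \max_{U\in\{X,Z\}}\ \omega_{\hat U}(k)/\sqrt k .
\]
Use \eqref{eq:short} at the smallest element of $\mathcal K$, and use \eqref{eq:double} and \eqref{eq:half} above it. This gives
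\begin{equation}\label{eq:Q}
|S_k(U)-S_1(U)|\lesssim\gamma N^2+\gamma\Lambda QN\qquad(k\in\mathcal K).
\end{equation}
It remains to show that $Q\lesssim N$. For $U=X$ the required bound is \eqref{eq:half}. For $U=Z$ we feed \eqref{eq:Q} back into the displacement estimate.

For $0\le s<T$ and any integer $t\le s$, we have $\hat Z_{s+1}-\hat Z_t-\widehat{\Delta\Gamma}_s=A_s\hat Z_s-\hat Z_t$. So Lemma~\ref{lem:anchor} gives
\begin{equation}\label{eq:Zstep}
\|\hat Z_{s+1}-\hat Z_t\|^2\le\|\hat Z_s-\hat Z_t\|^2+\rho_{s,t}+2\inp{\hat Z_{s+1}-\hat Z_t}{\Delta\Gamma_s}
\end{equation}
with $\rho_{s,t}=D_s(Z_t)$. This quantity is zero if $t<0$, and is at most $2D_t(Z_t)$ if $t\ge0$. For $t\le s=-1$, inequality \eqref{eq:Zstep} holds with $\rho_{s,t}=3N^2$. For all other $s\ge t$ it holds with $\rho_{s,t}=0$, because nothing changes at those steps.

Sum \eqref{eq:Zstep} over $t\le s<t+k$ and over $t\in\mathbb Z$. The terms $\rho_{s,t}$ total at most $5kN^2$, and so
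\begin{align*}
\omega_{\hat Z}(k)^2&\le5kN^2+2kS_1(Z)-2\sum_t\inp{\hat Z_t}{\Gamma_{t+k}-\Gamma_t}\\
&\le5kN^2+2k|S_1(Z)-S_k(Z)|+2\gamma\,\omega_{\hat Z}(k)\,\omega_X(k).
\end{align*}
Divide by $k\in\mathcal K$ and apply \eqref{eq:Q} and \eqref{eq:half}. Since $\gamma\Lambda\le1$, we find $Q^2\lesssim N^2+QN$. As $Q$ is finite, $Q\lesssim N$. Finally, \eqref{eq:Q} with $k=K$ and \eqref{eq:top} give $|S_1(U)|\lesssim\gamma\Lambda N^2$. This proves row (iv). \qed

\begin{thebibliography}{99}

\bibitem{NO09} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Automatic Control}, vol. 54, 2009.

\bibitem{BGPS06} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Information Theory}, vol. 52, 2006.

\bibitem{LOF11} I. Lobel, A. Ozdaglar, and D. Feijer, ``Distributed multi-agent optimization with state-dependent communication,'' \emph{Mathematical Programming}, vol. 129, 2011.

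\bibitem{UOCR10} D. \"Ustebay, B. Oreshkin, M. Coates, and M. Rabbat, ``Greedy gossip with eavesdropping,'' \emph{IEEE Trans. Signal Processing}, vol. 58, 2010.

\bibitem{VVMT22} A. Verma, M. M. Vasconcelos, U. Mitra, and B. Touri, ``Maximal dissent: a state-dependent way to agree in distributed convex optimization,'' arXiv:2205.00647, 2022.

\bibitem{DS16} P. Di Lorenzo and G. Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal and Information Processing over Networks}, vol. 2, 2016.

\bibitem{NOS17} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optimization}, vol. 27, 2017.

\bibitem{QL18} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control of Network Systems}, vol. 5, 2018.

\bibitem{PN21} S. Pu and A. Nedi\'c, ``Distributed stochastic gradient tracking methods,'' \emph{Mathematical Programming}, vol. 187, 2021.

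\bibitem{Alg26} S. A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.

\bibitem{TCX26} Q. Tian, L. Chai, and J. Xu, ``Exact worst-case convergence rates of distributed gradient tracking methods,'' arXiv:2607.23601, 2026.

\bibitem{KLS21} A. Koloskova, T. Lin, and S. U. Stich, ``An improved analysis of gradient tracking for decentralized machine learning,'' in \emph{NeurIPS}, 2021. arXiv:2202.03836.

\bibitem{CLMS22} M. Costantini, N. Liakopoulos, P. Mertikopoulos, and T. Spyropoulos, ``Pick your neighbor: Local Gauss--Southwell rule for fast asynchronous decentralized optimization,'' arXiv:2207.07543, 2022.

\bibitem{SVL20} A. Sundararajan, B. Van Scoy, and L. Lessard, ``Analysis and design of first-order distributed optimization algorithms over time-varying graphs,'' \emph{IEEE Trans. Control of Network Systems}, vol. 7, 2020.

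\bibitem{KGGR21} D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richt\'arik, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' in \emph{NeurIPS}, 2021.

\bibitem{LL21} H. Li and Z. Lin, ``Accelerated gradient tracking over time-varying graphs for decentralized optimization,'' arXiv:2104.02596, 2021.

\bibitem{NO23} A. Nabli and E. Oyallon, ``DADAO: Decoupled accelerated decentralized asynchronous optimization,'' in \emph{ICML}, 2023.

\bibitem{ABS98} N. Alon, R. Boppana, and J. Spencer, ``An asymptotic isoperimetric inequality,'' \emph{Geometric and Functional Analysis}, vol. 8, 1998.

\bibitem{BHT00} S. Bobkov, C. Houdr\'e, and P. Tetali, ``$\lambda_\infty$, vertex isoperimetry and concentration,'' \emph{Combinatorica}, vol. 20, 2000.

\bibitem{Sen12} P. Sen, ``Achieving the Han--Kobayashi inner bound for the quantum interference channel,'' in \emph{IEEE ISIT}, 2012.

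\bibitem{Kato71} T. Kato, ``On an inequality of Hardy, Littlewood, and P\'olya,'' \emph{Advances in Mathematics}, vol. 7, 1971.

\bibitem{Young36} L. C. Young, ``An inequality of the H\"older type, connected with Stieltjes integration,'' \emph{Acta Mathematica}, vol. 67, 1936.

\bibitem{Lions61} J.-L. Lions, \emph{\'Equations diff\'erentielles op\'erationnelles et probl\`emes aux limites}. Springer, 1961.

\end{thebibliography}
\end{document}
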